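\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{A direct proof of the higher-order Euler--Lagrange equation\\ on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Euler--Lagrange equation of Ferreira, Malinowska
and Torres for fixed-endpoint problems with higher-order delta derivatives on an
arbitrary bounded time scale. The setting is that of piecewise rd-continuous
functions, with a Lagrangian whose partial derivatives are continuous in the
dependent variables and bounded near the minimizer. The proof uses only the first
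variation, integration by parts and elementary linear algebra.
\end{abstract}


\section{Introduction}

The calculus of variations on time scales began with the first-order problems of
Bohner \cite{B} and of Hilscher and Zeidan \cite{HZ04}. Higher-order problems,
with shifted arguments, were treated by direct variational methods in
\cite{FT08,MT}, under the assumption that the jump operator is affine. Ferreira,
Malinowska and Torres \cite[Theorem~1]{FMT} obtained a higher-order
Euler--Lagrange equation, in integral form, with no such assumption. They rewrite
the problem as one of optimal control, apply the weak maximum principle
\cite[Theorem~9.4]{HZ09}, integrate the adjoint system, and then exclude the
abnormal multiplier by a separate argument for time scales with at least $2r+1$
points, where $r$ is the order. The earlier preprint \cite{FT07} follows the same
route, and we know of no other proof in this generality.

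Here we prove the theorem directly, with no maximum principle, no discussion of
normality, and no appeal to a fundamental lemma. The idea is to fix the variations
at the right endpoint only. The first variation then depends only on their $r$
initial values, and its coefficients are exactly the constants in the
Euler--Lagrange equation. Since the highest derivative of such a variation is
arbitrary, it can be taken equal to the left-hand side of the equation. Two points
left implicit in \cite{FMT} are made explicit: the partial derivatives of the
Lagrangian must be bounded near the minimizer, as they are when jointly
continuous, and at finitely many points the equation is read through one-sided
limits. Section~\ref{sec:ex} shows that neither can be dispensed with.

The ingredients are classical. Integrating by parts towards the highest derivative
is the method of du Bois-Reymond \cite{dBR}, extended to higher order on the real
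line by Zermelo \cite{Z}. Choosing a variation that produces the integral of a
square is the usual proof of du Bois-Reymond's lemma; for that lemma on time
scales see \cite[Lemma~4.1]{B}. The case $r=1$ is derived from it in
\cite[Theorem~2]{FT07}, which is the closest earlier argument and uses the same
integration by parts as ours (see also \cite[Proposition~3]{Bo}). Our
linear-algebra step is the standard multiplier argument for finitely many linear
constraints \cite[Lemma~3.9]{R}. What we add is the way these steps are combined
to cover every order and every bounded time scale.


\section{Preliminaries}

We use the standard notation of \cite{BP}. Throughout, $\T$ is a compact subset of
$\R$ with minimum $a$ and maximum $b$. Its forward and backward jump operators are
$\sigma$ and $\rho$, and $t$ is right-dense if $\sigma(t)=t$. We write
$f^\sigma=f\circ\sigma$ and $[c,d]_\T=[c,d]\cap\T$. The $i$th delta derivative
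$f^{\Delta^i}$ of a function on $\T$ has domain $[a,\rho^i(b)]_\T$.

A function is \emph{piecewise rd-continuous}, or of class $C_{prd}$, if it has
finite one-sided limits and is continuous at all right-dense points but finitely
many (cf.\ \cite{HZ04}). We call the latter its \emph{exceptional points}. The
function need not be defined there, and its values there do not affect integrals.
We write $f\in C^r_{prd}$ if $f,f^\Delta,\ldots,f^{\Delta^{r-1}}$ are continuous
and $f^{\Delta^r}\in C_{prd}$.

Only the following basic facts are needed; see \cite[Chapter~1]{BP} and \cite{G}.
Functions of class $C_{prd}$ are bounded and form an algebra. If $F$ is
continuous, then $F^\sigma$ is of class $C_{prd}$ and has no exceptional points.
If $f\in C_{prd}$, then $F(t)=\int_c^t f\,\Delta\tau$ is continuous, and
$F^\Delta=f$ away from the exceptional points of $f$. For $F,g\in C^1_{prd}$ one
has the integration by parts formula
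\begin{equation}
\label{eq:parts}
\int_c^d \left(F^\Delta g+F^\sigma g^\Delta\right)\Delta t=F(d)g(d)-F(c)g(c).
\end{equation}
Finally, the delta integral is a Lebesgue integral with respect to a finite
positive measure, so the bounded convergence theorem applies to it.


\section{Main results}

Let $r\ge1$, and suppose that $\beta:=\rho^{r-1}(b)>a$, so that the interval of
integration below is not a single point. Put $I=[a,\rho^r(b)]_\T$ and
$[y](t)=(t,y(t),y^\Delta(t),\ldots,y^{\Delta^r}(t))$. Given a Lagrangian
$L(t,u_0,\ldots,u_r)$ on $I\times\R^{r+1}$, the problem is
\begin{equation}
\label{eq:P}
\begin{gathered}
\mathcal{L}(y)=\int_a^\beta L[y](t)\,\Delta t\longrightarrow\min,\\
y^{\Delta^i}(a)=y_a^i,\qquad y^{\Delta^i}(\beta)=y_b^i,\qquad i=0,\ldots,r-1.
\end{gathered}
\end{equation}
The admissible functions are those $y\in C^r_{prd}$ on $\T$ that satisfy the
boundary conditions. A \emph{weak local minimizer} is a local minimizer among them
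with respect to $\|y\|_{r,\infty}=\sum_{i=0}^r\sup_I|y^{\Delta^i}|$. Since
$y^{\Delta^{r-1}}$ is defined only on $[a,\beta]_\T$, its derivative and the
Euler--Lagrange equation refer to that time scale, on which $\sigma(\beta)=\beta$.
This matters only when $\beta<b$ and $\beta$ is left-dense.

As in \cite{FMT}, we assume that $L(t,\cdot)$ is continuously differentiable for
each $t\in I$, and that $L[y]$ and
\[
L_i:=\frac{\partial L}{\partial u_i}[y],\qquad i=0,\ldots,r,
\]
are of class $C_{prd}$ for every admissible $y$. For the minimizer $y$ under
consideration we also require:
\begin{itemize}
\item[(B)] for some $\delta>0$, the functions $\partial L/\partial u_i$ are
bounded on the set of all $(t,u)$ with $t\in I$ and
$|u-(y(t),\ldots,y^{\Delta^r}(t))|\le\delta$.
\end{itemize}

\begin{rem}
Condition (B) is a consequence of the continuity of the partial derivatives
assumed in \cite{FMT}, in either of its usual senses. If they are continuous in
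$(t,u)$, it follows by compactness. If they are continuous in $u$ uniformly in $t$
along the minimizer, it follows from the boundedness of the $L_i$. Continuity in
$u$ for each separate $t$ does not imply (B), but under that reading alone the
theorem is false (Example~\ref{ex:B}).
\end{rem}


\subsection{The higher-order Euler--Lagrange equation}

For $f\in C_{prd}$ on $I$ define
\[
(Jf)(t)=\int_a^{\sigma(t)}f(\tau)\,\Delta\tau,\qquad t\in I.
\]
Then $Jf$ is again of class $C_{prd}$ and has no exceptional points. We write
$J^k$ for the $k$th iterate of $J$, with $J^0$ the identity.

\begin{thm}[{\cite[Theorem~1]{FMT}}]
\label{thm:EL}
Under the assumptions above, let $y$ be a weak local minimizer for \eqref{eq:P}.
Then there are constants $c_1,\ldots,c_r$ such that, with $c_0=0$,
\begin{equation}
\label{eq:EL}
\sum_{i=0}^{r}(-1)^{r-i}J^{r-i}(L_i-c_i)(t)=0\qquad\text{for all }t\in I.
\end{equation}
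At the exceptional points of $L_r$, if there are any, the equation is understood
for one-sided limits.
\end{thm}

\begin{proof}
Let $V$ be the vector space of all $\eta\in C^r_{prd}$ with
$\eta^{\Delta^i}(\beta)=0$ for $0\le i<r$. For $\eta\in V$ put
\[
\ell(\eta)=\sum_{i=0}^r\int_a^\beta L_i\,\eta^{\Delta^i}\Delta t,
\qquad
\pi(\eta)=\left(\eta(a),\ldots,\eta^{\Delta^{r-1}}(a)\right)\in\R^r.
\]
If $\pi(\eta)=0$, then $y+\varepsilon\eta$ is admissible, and
$\varepsilon\mapsto\mathcal{L}(y+\varepsilon\eta)$ has a local minimum at $0$. Its
derivative there is $\ell(\eta)$ by bounded convergence, since (B) and the mean
value theorem bound the quotients $(L[y+\varepsilon\eta]-L[y])/\varepsilon$
uniformly for small $\varepsilon$. Hence $\ell(\eta)=0$.

It follows that $\pi(\eta)\mapsto\ell(\eta)$ is a well-defined linear form on the
subspace $\pi(V)$ of $\R^r$. Extending it to $\R^r$, we obtain constants
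$c_1,\ldots,c_r$ such that
\begin{equation}
\label{eq:c}
\ell(\eta)=-\sum_{i=1}^r c_i\,\eta^{\Delta^{i-1}}(a)
=\sum_{i=1}^r\int_a^\beta c_i\,\eta^{\Delta^i}\Delta t
\qquad\text{for all }\eta\in V.
\end{equation}
Let $E\in C_{prd}$ be the left-hand side of \eqref{eq:EL} with these constants.

For $f\in C_{prd}$, $\eta\in V$ and $0\le j<r$, apply \eqref{eq:parts} to
$F(t)=\int_a^t f\,\Delta\tau$ and $g=\eta^{\Delta^j}$. As $F(a)=g(\beta)=0$, this
gives
\[
\int_a^\beta f\,\eta^{\Delta^j}\Delta t
=-\int_a^\beta (Jf)\,\eta^{\Delta^{j+1}}\Delta t.
\]
Using \eqref{eq:c}, and then this identity $r-i$ times on the $i$th term, we get
\begin{equation}
\label{eq:orth}
0=\sum_{i=0}^r\int_a^\beta (L_i-c_i)\,\eta^{\Delta^i}\Delta t
=\int_a^\beta E\,\eta^{\Delta^r}\Delta t
\qquad\text{for all }\eta\in V.
\end{equation}

Now extend $E$ by zero to the finitely many remaining points of $\T$, and apply to
it $r$ times the operation $f\mapsto\int_\beta^t f\,\Delta\tau$. The result is a
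function $\eta\in V$ with $\eta^{\Delta^r}=E$ on $I$, exceptional points aside, so
\eqref{eq:orth} gives $\int_a^\beta E^2\Delta t=0$. The nondecreasing function
$t\mapsto\int_a^t E^2\Delta\tau$ therefore vanishes on $[a,\beta]_\T$.
Differentiating it, we find $E=0$ on $I$ away from the exceptional points of
$L_r$. As these are finite in number, the one-sided limits of $E$ vanish there too.
\end{proof}

\begin{rem}
Written out, \eqref{eq:EL} reads
\[
L_r-JL_{r-1}+\cdots+(-1)^rJ^rL_0+(-1)^rJ^{r-1}c_1+\cdots+Jc_{r-1}-c_r=0,
\]
which is equation (4) of \cite{FMT}, with the same constants. The proof never
requires $\pi$ to be onto. This is why it needs neither a normality argument nor
the assumption that $\T$ has $2r+1$ points. It applies equally to $y$ with values
in $\R^n$: take $c_i\in\R^n$ and read the products as scalar products.
\end{rem}


\subsection{Corollaries}

We record the equations of the two lowest orders, with the assumptions and
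conventions of Theorem~\ref{thm:EL}.

\begin{cor}[cf.\ \cite{FMT,FT07}]
For $r=1$, a weak local minimizer for \eqref{eq:P} satisfies
\[
L_1(t)=\int_a^{\sigma(t)}L_0(\tau)\,\Delta\tau+c_1,\qquad t\in[a,\rho(b)]_\T,
\]
with a constant $c_1$.
\end{cor}

\begin{cor}[cf.\ \cite{FMT}]
\label{cor:2}
For $r=2$, a weak local minimizer for \eqref{eq:P} satisfies
\[
L_2(t)=\int_a^{\sigma(t)}\left(L_1(s)-\int_a^{\sigma(s)}L_0(\tau)\,\Delta\tau
-c_1\right)\Delta s+c_2,\qquad t\in[a,\rho^2(b)]_\T,
\]
with constants $c_1$ and $c_2$.
\end{cor}


\subsection{Two examples}
\label{sec:ex}

The examples play no part in the proof. They show that the statement itself needs
condition (B) and the convention at $\beta$.

\begin{ex}
\label{ex:B}
Let $\T=[-1,1]$, $r=1$ and $y(\pm1)=0$. Choose a smooth $\phi\ge0$ with compact
support in $(0,\infty)$ and with $\phi=1$ on $[1/2,4]$. Put
\[
L=u_1\sgn t+W(t,u_0),\qquad
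W(t,u_0)=\begin{cases}\phi(u_0^2/t)/t,&t>0,\\ 0,&t\le0.\end{cases}
\]
An admissible $y$ is Lipschitz, so $y(t)^2/t$ tends to $0$ or to $\infty$ as
$t\to0^+$. Thus $W$ and $\partial W/\partial u_0$ vanish along $y$ near $t=0$, and
all the assumptions other than (B) hold. With $s=y(0)$ we have
\[
\mathcal{L}(y)=-2s+\int_0^1W(t,y(t))\,dt,
\]
which is nonnegative if $s=0$. If $s\ne0$ and $\|y\|_{1,\infty}<1/4$, then on
$[s^2/2,s^2]$ we have $|y(t)-s|\le|s|/16$, and hence $y(t)^2/t\in[1/2,4]$.
Consequently $\mathcal{L}(y)\ge\ln2-1/2>0$. So $y=0$ is a weak local minimizer.
For it, \eqref{eq:EL} would say that $\sgn t$ is constant on $[-1,1]\setminus\{0\}$.
\end{ex}

\begin{ex}
Let $\T=[0,1]\cup\{2\}$, $r=2$ and $L=u_2^2/2$, so that $\beta=1$ and $I=[0,1]$.
Let $y(t)=t^3/6$ on $[0,1]$ and $y(2)=2/3$. Then $y^\Delta(t)=t^2/2$ and
$y^{\Delta^2}(t)=t$ on $I$. This function is a minimizer for its own boundary
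data, because $L$ is convex and $\int_0^1t\,\eta''(t)\,dt=0$ whenever $\eta$ has
zero boundary data. The equation of Corollary~\ref{cor:2} is
$t=-c_1\sigma(t)+c_2$, and the points $t<1$ force $c_1=-1$ and $c_2=0$. At $t=1$
it holds with $\sigma(\beta)=\beta$, that is, as a left-hand limit. It would fail
with the value $\sigma(1)=2$ taken from $\T$.
\end{ex}


\end{document}
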